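\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\bS}{\mathbb{S}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\mathrm{Tr}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Mean Estimation With Auxiliary Samples\\ Under an Arbitrary Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We estimate the mean of a finite-variance distribution on $\R^d$ from $n$ true samples and $N$ samples of an auxiliary distribution, where $(dn)^5\le N\le e^n$. The risk is the mean square error divided by the Frobenius norm of the true covariance. Han, Akhtiamov, Ghane and Hassibi studied this risk for linear estimators and Wasserstein-2 neighborhoods. We allow all estimators, and neighborhoods that combine a Wasserstein shift with any divergence satisfying the data processing inequality. We give upper and lower bounds that agree up to absolute constants and a factor $(dn)^4$ in $N$, provided the neighborhood permits squared Hellinger distance at least $1/(4n)$. One estimator, which knows neither the divergence nor the radii, attains every upper bound. For Kullback--Leibler radius $1/n\le r\le(\log N)/20$ and no Wasserstein shift, the minimax risk is of order $\min\{\sqrt d/n,\ \sqrt{r/n}+r/\log N\}$, whereas linear estimators cannot improve on $\sqrt d/n$. When $\log N\ll n\ll\sqrt d$ we also find the leading term, with its exact constant, in terms of the true probability mass that the auxiliary sample fails to cover.
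\end{abstract}

\section{Introduction and Motivation}

A simulator, a generative model or a large unfiltered corpus can supply far more data than the distribution one actually cares about. Han, Akhtiamov, Ghane and Hassibi \cite{han} proposed a minimax formulation of what such data are worth for estimating a mean. They assume that the auxiliary distribution is close to the true one in Wasserstein-2 distance, and optimize over linear combinations of the two sample means. They leave other distances, in particular the Kullback--Leibler (KL) divergence, as an open direction.

These distances describe a different kind of error. An auxiliary source may produce realistic points with the wrong frequencies, bury them among irrelevant ones, or omit some of them altogether. Its mean can then be arbitrary, and a linear estimator must discard it. Which of these defects can a few true samples repair? Which features of the two distributions determine the best possible error? Must we know in advance in what sense they are close?

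We answer these questions for the Frobenius-normalized objective of \cite{han}, assuming finite variance and $(dn)^5\le N\le e^n$. Two features of the likelihood ratio between the true and auxiliary distributions matter. The first is the true mass on which the ratio exceeds $N$. The auxiliary sample essentially misses this mass, and we compute the resulting error with its exact constant in high dimension. The second is expressed through Chernoff coefficients. It measures the cost of using $n$ true samples to correct the auxiliary frequencies, and it does not depend on the dimension. A single estimator adapts to both. Our general upper and lower bounds differ by a factor $(dn)^4$ in $N$, which does not affect the rates for the five standard divergences in Section~\ref{sec:ex}.

Robust statistics, beginning with Huber \cite{huber}, treats the case with no true samples. Total variation and Wasserstein perturbations are studied in \cite{zhu,chao}, and their combination in \cite{pittas}. The effect on the mean of deleting part of a distribution, which we use in Lemma~\ref{lem:cover}, is the resilience bound of \cite{resilience}.

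Two lines of work with both kinds of samples are closest to ours. In the semi-verified model of Charikar, Steinhardt and Valiant \cite{csv}, a fraction $\alpha$ of the auxiliary sample is genuine, and true samples select from a short list of candidate means. This gives squared error of order $\|\Sigma\|_{op}/\alpha$, where $\Sigma$ is the true covariance \cite{csv,dkklt}. Blanchard, Fermanian and Marienwald \cite{bfm} choose convex combinations of several sample means without knowing the distances between the sources. Our estimator instead weights individual auxiliary points, as in kernel mean matching \cite{kmm} and entropy balancing \cite{hain}.

The analysis uses the inner product statistics of high-dimensional testing \cite{chenqin}, self-normalized inequalities \cite{pkl,delyon}, and the PAC-Bayesian change of measure \cite{catoni}. Its square-root rate has the same origin as that of convex aggregation \cite{tsy}. The tail of the likelihood ratio is known to govern importance sampling \cite{cd}, and is called the coverage profile in work on language models \cite{coverage}. Unlike in importance sampling, the ratio here is unknown.

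Section~\ref{sec:form} sets up the problem and Section~\ref{sec:main} states the results. Section~\ref{sec:proof} constructs and analyzes the estimator. Section~\ref{sec:ex} evaluates the bounds for specific divergences. The appendices contain the remaining proofs, including the lower bounds.

\section{Problem Formulation}\label{sec:form}

We observe independent samples $X_1,\dots,X_n\sim\PP$ and $Z_1,\dots,Z_N\sim\QQ$ in $\R^d$. For a law $\rho$ with finite second moment, let $\mu_\rho$ and $\Sigma_\rho$ be its mean and covariance, and put $F_\rho=\|\Sigma_\rho\|_F$. For $\PP$ we omit the subscript and assume $0<F<\infty$. No moments of $\QQ$ are assumed. We often use $\|\Sigma\|_{op}\le F\le\tr\,\Sigma\le\sqrt d\,F$.

The letters $c,C$ denote positive absolute constants, which $\lesssim$ and $\asymp$ suppress. Logarithms are natural, and $\|Y\|_{L^2}=(\E\|Y\|^2)^{1/2}$. We write $\varphi(x)=x\log x-x+1\ge0$, so that $\KL(u\QQ\,\|\,\QQ)=\int\varphi(u)\,d\QQ$ for a density $u$.

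To treat all divergences at once, we describe closeness by comparison with a reference pair, in the sense of Blackwell \cite{blackwell}.

\begin{definition}
Fix $\epsilon\ge0$, $\delta>0$, and probability measures $P_0,Q_0$ on a standard Borel space. The class $\mathcal U(P_0,Q_0)$ consists of all $(\PP,\QQ)$ with $F\ge\delta^2$ for which some Markov kernel $\mathsf T$ into $\R^d$ satisfies
\[
\mathcal W_2(\PP,\mathsf TP_0)\le\epsilon,\qquad \QQ=\mathsf TQ_0 .
\]
\end{definition}

The objective is
\begin{equation}\label{eq:obj}
R(f)=\sup_{(\PP,\QQ)\in\mathcal U(P_0,Q_0)}\frac{\E\|f(X,Z)-\mu\|^2}{\|\Sigma\|_F},\qquad R^*=\inf_fR(f),
\end{equation}
where $f$ ranges over all measurable estimators. The choice $P_0=Q_0$ gives the problem of \cite{han}. If a divergence $D$ satisfies the data processing inequality, then the neighborhood
\begin{equation}\label{eq:ball}
\{(\PP,\QQ):\ F\ge\delta^2,\ \ \mathcal W_2(\PP,\PP')\le\epsilon\text{ and }D(\PP'\|\QQ)\le r\text{ for some }\PP'\}
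\end{equation}
is the union of the classes $\mathcal U(P_0,Q_0)$ with $D(P_0\|Q_0)\le r$. Our estimator does not depend on $(P_0,Q_0)$. Both our upper and our lower bounds therefore pass to \eqref{eq:ball} by taking suprema.

\begin{assumption}\label{ass}
(Sample sizes) Throughout, $n\ge2$ and $(dn)^5\le N\le e^n$. We set $M=N/(dn)^4$.
\end{assumption}

Let $p,q$ be the densities of $P_0,Q_0$ with respect to $P_0+Q_0$, and let $w=p/q\in[0,\infty]$. The uncovered mass at level $L\ge1$ and its cost are
\begin{equation}
\pi(L)=P_0(w>L),\qquad B_L=\frac{\big(\epsilon/\delta+\sqrt{\pi(L)}\big)^2}{1-\pi(L)}\in[0,\infty].
\end{equation}
The cost of correcting the frequencies is
\begin{equation}
V_n=\inf_{0<s\le1/2}\Big\{h(s)+\frac1{sn}\Big\},\qquad h(s)=1-\int p^{1-s}q^s .
\end{equation}
In particular, $h(1/2)$ is the squared Hellinger distance.

\section{Main results}\label{sec:main}

We first compare $\PP$ with the part of it that the auxiliary distribution covers.

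\begin{lemma}\label{lem:cover}
(Reduction to the covered part) Let $(\PP,\QQ)\in\mathcal U(P_0,Q_0)$ with kernel $\mathsf T$, and suppose $\pi=\pi(L)<1$. Then $\bS=\mathsf TP_0(\cdot\mid w\le L)$ satisfies
\[
\bS\le\frac{L}{1-\pi}\,\QQ,\qquad\|\mu_\bS-\mu\|^2\le B_LF,\qquad F_\bS\le2(1+B_L)F .
\]
\end{lemma}

\begin{proof}
The first inequality holds before $\mathsf T$ is applied, and $\mathsf T$ preserves it. Take $\omega\sim P_0$ and $X'\sim\mathsf T(\omega,\cdot)$, and attach $X\sim\PP$ so that $Y=X'-X$ has $\E\|Y\|^2\le\epsilon^2$. With $G=\{w(\omega)\le L\}$,
\[
\mu_\bS-\mu=\frac{\mathrm{Cov}(X,\one_G)+\E[Y\one_G]}{1-\pi}.
\]
By Cauchy--Schwarz its norm is at most $(\sqrt{\pi F}+\epsilon)/\sqrt{1-\pi}\le\sqrt{B_LF}$. Also $\Sigma_\bS\preceq2(\Sigma+\E YY^T)/(1-\pi)$, and $(1+\epsilon^2/\delta^2)/(1-\pi)\le1+B_L$.
\end{proof}

Our first theorem says that one estimator competes with every reweighting of $\QQ$ whose density is somewhat smaller than $N$.

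\begin{theorem}\label{thm:oracle}
(Adaptive estimator) Under Assumption~\ref{ass} there is an estimator $\hat f$, depending only on the two samples, with the following properties for all $\PP$ and $\QQ$. First, $\E\|\hat f-\mu\|^2\le C\,\tr(\Sigma)/n$. Second, for every law $\bS\le N(dn)^{-3}\,\QQ$ with finite second moment, and every $\kappa$ with $\KL(\bS\|\QQ)\le\kappa\le n$,
\begin{equation}\label{eq:oracle}
\|\hat f-\mu\|_{L^2}\le(1+Ce^{-\kappa})\|\mu_\bS-\mu\|+C\Big[(F+F_\bS)\Big(\frac1n+\sqrt{\frac\kappa n}\Big)\Big]^{1/2}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:exact}
(Leading term) Under Assumption~\ref{ass}, for every reference pair and every finite $B\in[0,B_N]$,
\begin{equation}\label{eq:exact}
B\Bigg(1-2\sqrt{\frac{(n+1)B}{\sqrt d}}\Bigg)\le R^*\le R(\hat f)\le B_M+C(1+B_M)\Big(\frac{\log N}{n}\Big)^{1/4}.
\end{equation}
In particular, suppose that $\epsilon/\delta$ is fixed, $\log N=o(n)$, $n=o(\sqrt d)$, and $\pi(M)$ and $\pi(N)$ have a common limit $\pi<1$. Then $R^*$ and $R(\hat f)$ both converge to
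\begin{equation}\label{eq:limit}
\frac{(\epsilon/\delta+\sqrt\pi)^2}{1-\pi}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:rate}
(Minimax rate) Under Assumption~\ref{ass}, for every reference pair,
\[
R(\hat f)\le C\min\Big\{\frac{\sqrt d}n,\ B_M+V_n\Big\}.
\]
If $h(1/2)\ge1/(4n)$, then also
\[
R^*\ge c\min\Big\{\frac{\sqrt d}n,\ B_N+V_n\Big\}.
\]
Without this condition, the lower bound holds with $V_n$ omitted.
\end{theorem}

The term $\sqrt d/n$ is the worst-case risk of the true sample mean. In the other branch of the lower bound the two sample sizes have separate roles. More auxiliary samples reduce $B_N$, more true samples reduce $V_n$, and neither can replace the other.

For $\pi=0$, \eqref{eq:limit} equals $\epsilon^2/\delta^2$, the limiting risk of the linear rule in \cite{han}. For $\epsilon=0$ it equals the odds of the uncovered mass. In this regime, irrelevant auxiliary points and wrong frequencies on the covered part cost nothing in the limit, although the true sample mean has unbounded risk.

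\section{Proof of Theorem~\ref{thm:oracle}}\label{sec:proof}

We construct an estimator for a given KL budget $k\ge1$, reach smaller budgets by averaging samples in blocks, and then combine all budgets.

\subsection{The estimator for a given budget}

Let $m\ge2$ and $1\le k\le12m$. Suppose we have true samples $X_0,\dots,X_{2m}$, and $N$ auxiliary samples with empirical measure $\QQ_N$. Put
\[
\nu=\tfrac12(\QQ_N+\delta_{X_0}),\qquad K=15k,\qquad\gamma=\sqrt{K/(200m)}\le1 .
\]
Call a probability measure $\rho$ \emph{feasible} if $\KL(\rho\|\nu)\le K$ and $\rho\le e^{200m}\nu$. For $z\in\R^d$ let
\[
A_i(z)=\langle X_{2i-1}-z,\ X_{2i}-z\rangle,\qquad i=1,\dots,m .
\]
These variables are i.i.d.\ with mean $\|z-\mu\|^2$ and variance
\begin{equation}\label{eq:var}
\sigma^2(z)=F^2+2(z-\mu)^T\Sigma(z-\mu).
\end{equation}
The trace of $\Sigma$ does not appear in \eqref{eq:var}, which is why our bounds are free of the dimension.

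Let $\bar A(z)$ and $\hat\sigma^2(z)=\frac1m\sum_i(A_i(z)-\bar A(z))^2$ be the empirical mean and variance. Let $\hat\rho$ be a measurably chosen minimizer of the continuous function
\[
J(\rho)=\big(\bar A(\mu_\rho)+\gamma F_\rho\big)_++C_0\gamma\Big(\int\hat\sigma^2d\rho\Big)^{1/2}
\]
over the compact set of feasible $\rho$. The absolute constant $C_0$ is fixed below. The estimator is $g_k=\mu_{\hat\rho}$.

\begin{lemma}\label{lem:self}
Let $Y_1,\dots,Y_m$, $m\ge2$, be i.i.d.\ with mean zero and variance $\sigma^2\in(0,\infty)$. Let $\bar Y,\hat\sigma^2$ be their empirical mean and variance, and $T^2=m\bar Y^2/(\hat\sigma^2+\sigma^2)$. There are absolute constants $\Lambda,c_1>0$ such that
\[
\E\exp\big(c_1T^2\one\{T^2\le\Lambda m\}\big)\le2,\qquad\E\big[T^2\one\{T^2>\Lambda m\}\big]\le e^{-400m}.
\]
\end{lemma}

\begin{proof}
Suppose $T^2>tm$ with $t\ge16$. Then $\hat\sigma\le|\bar Y|/4$ and $|\bar Y|\ge\sqrt t\,\sigma$. At least $3m/4$ indices satisfy $|Y_i-\bar Y|\le2\hat\sigma$, and hence $|Y_i|\ge\sqrt t\,\sigma/2$. By Chebyshev's inequality and a union bound, $\Pr(T^2>tm)\le2^m(4/t)^{3m/4}$. Integration bounds the second expectation by $3\Lambda m2^m(4/\Lambda)^{3m/4}$. Since $m\ge2$, this is at most $e^{-400m}$ for a large enough absolute $\Lambda$.

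For the first bound we use the method of mixtures \cite{pkl}. The inequality $e^{x-x^2/2}\le1+x+x^2/2$ gives, for all real $\lambda$,
\[
\E\exp\Big(\lambda m\bar Y-\frac{\lambda^2}2\Big(\sum_iY_i^2+m\sigma^2\Big)\Big)\le1 .
\]
Average over $\lambda\sim\mathcal N(0,1/(m\sigma^2))$. With $U=\sum_iY_i^2+2m\sigma^2$, we get $\E[(m\sigma^2/U)^{1/2}e^{m^2\bar Y^2/(2U)}]\le1$. Since $\E U=3m\sigma^2$, Cauchy--Schwarz gives $\E e^{m^2\bar Y^2/(4U)}\le3^{1/4}$. Finally, $m^2\bar Y^2/U\ge T^2/(2+T^2/m)$, so $c_1=1/(8+4\Lambda)$ works.
\end{proof}

We set $C_0^2=400/c_1$.

\begin{lemma}\label{lem:pool}
Conditionally on $X_0$ and the auxiliary sample, every feasible $\rho$ satisfies
\[
\|g_k-\mu\|_{L^2}\le(1+Ce^{-K})\|\mu_\rho-\mu\|+C\sqrt{\gamma(F+F_\rho)} .
\]
\end{lemma}

\begin{proof}
Let $T(z)$ be the statistic of Lemma~\ref{lem:self} for the variables $A_i(z)-\|z-\mu\|^2$. Define
\[
W=\log\int e^{c_1T^2\one\{T^2\le\Lambda m\}}d\nu,\qquad W'=e^{200m}\int T^2\one\{T^2>\Lambda m\}\,d\nu .
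\]
Then $\E(W-K)_+\le\E e^{W-K}\le2e^{-K}$ and $\E W'\le e^{-K}$. The Donsker--Varadhan inequality $\int\psi\,d\rho\le\KL(\rho\|\nu)+\log\int e^\psi d\nu$ and the bound on $d\rho/d\nu$ give $\int T^2d\rho\le(K+W)/c_1+W'$ for all feasible $\rho$. Thus $\Theta^2=(200/K)\sup_\rho\int T^2d\rho$ satisfies
\begin{equation}\label{eq:theta}
\E\max\{1,\Theta^2/C_0^2\}\le1+Ce^{-K}.
\end{equation}

Write $\Delta_\rho=\|\mu_\rho-\mu\|$ and $v_\rho^2=\int\hat\sigma^2d\rho$. By \eqref{eq:var},
\begin{equation}\label{eq:avvar}
\int\sigma^2d\rho\le F^2+2FF_\rho+2F\Delta_\rho^2 .
\end{equation}
The function $\bar A(z)-\|z-\mu\|^2$ is affine in $z$, so its $\rho$-average is $\bar A(\mu_\rho)-\Delta_\rho^2$. Its square is $T^2(\hat\sigma^2+\sigma^2)/m$. By Cauchy--Schwarz, simultaneously for all feasible $\rho$,
\begin{align*}
\Delta_\rho^2&\le\bar A(\mu_\rho)+\Theta\gamma\big(v_\rho+F+\sqrt{2FF_\rho}+\sqrt{2F}\Delta_\rho\big)\\
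&\le\max\{1,\Theta/C_0\}J(\rho)+(\Theta+\Theta^2/2)\gamma F+\Theta\gamma\sqrt{2F}\Delta_\rho .
\end{align*}
The second line uses $\Theta\sqrt{2FF_\rho}\le F_\rho+\Theta^2F/2$.

Apply this to $\hat\rho$, and use $J(\hat\rho)\le J(\rho)$ for the fixed $\rho$ in the statement. Since $x^2\le a+bx$ implies $x\le\sqrt a+b$ for $a,b\ge0$, Cauchy--Schwarz and \eqref{eq:theta} give
\[
\|g_k-\mu\|_{L^2}\le(1+Ce^{-K})\|J(\rho)\|_{L^2}^{1/2}+C\sqrt{\gamma F}.
\]
The variable $\bar A(\mu_\rho)$ has mean $\Delta_\rho^2$ and variance at most $m^{-1}\int\sigma^2d\rho$, and $\E v_\rho^2\le\int\sigma^2d\rho$. As $m^{-1/2}\lesssim\gamma\le1$, \eqref{eq:avvar} yields
\[
\|J(\rho)\|_{L^2}\le\Delta_\rho^2+C\gamma(F+F_\rho+\sqrt F\Delta_\rho)\le\Big(\Delta_\rho+C\sqrt{\gamma(F+F_\rho)}\Big)^2 .\qedhere
\]
\end{proof}

We next pass from reweightings of the sample to reweightings of $\QQ$.

\begin{lemma}\label{lem:sample}
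Let $\bS=u\QQ$ have finite second moment, with $\KL(\bS\|\QQ)\le k$ and $\int u^2d\QQ\lesssim N/(dm^3)$. Then
\[
\|g_k-\mu\|_{L^2}\le(1+Ce^{-k})\|\mu_\bS-\mu\|+C\big[(F+F_\bS)\sqrt{k/m}\big]^{1/2}.
\]
\end{lemma}

\begin{proof}
Put $\zeta=z-\mu_\bS$, $t=\tr\,\Sigma_\bS$, and $\tilde u=u\one\{u\le e^{60m},\ \|\zeta\|^2\le4mt\}$. Since $\int\log_+u\,d\bS\le k+1$, the mass $\lambda$ removed from $\bS$ satisfies
\[
\lambda\le\frac{k+1}{60m}+\frac1{4m}\le\min\{1/2,\ C\gamma^2\}.
\]
Let $\mathcal E$ be the event that $\int\tilde u\,d\QQ_N\ge1/4$ and $\int\tilde u\log_+\tilde u\,d\QQ_N\le k+2$. By Chebyshev's inequality,
\[
\Pr(\mathcal E^c)\lesssim\frac{m^2}N\int u^2d\QQ\lesssim\frac1{dm}.
\]
On $\mathcal E$, let $\rho$ be proportional to $\tilde u\QQ_N$. Then $d\rho/d\nu\le8\tilde u$ and $\KL(\rho\|\nu)\le\log8+4(k+2)\le K$, so $\rho$ is feasible.

We have $\|\int\tilde u\zeta\,d\QQ\|^2\le\lambda\|\Sigma_\bS\|_{op}$ and $0\preceq\int\tilde u\zeta\zeta^Td\QQ\preceq\Sigma_\bS$. Adding the variances of the corresponding empirical averages, and using $t^2\le dF_\bS^2$, we obtain
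\begin{align*}
\E\big[\one_{\mathcal E}\|\mu_\rho-\mu_\bS\|^2\big]&\le16\Big(\lambda F_\bS+\frac{4mt}N\int u^2d\QQ\Big)\lesssim\gamma^2F_\bS,\\
\E\big[\one_{\mathcal E}F_\rho^2\big]&\le16\Big(F_\bS^2+\frac{16m^2t^2}N\int u^2d\QQ\Big)\lesssim F_\bS^2 .
\end{align*}
On $\mathcal E^c$ take $\rho=\delta_{X_0}$, which is feasible and has $F_\rho=0$. By independence,
$\E[\one_{\mathcal E^c}\|X_0-\mu\|^2]\le\sqrt d\,F\Pr(\mathcal E^c)\lesssim F/m$. Apply Lemma~\ref{lem:pool} with these choices and take $L^2$ norms.
\end{proof}

\subsection{Small budgets}

Averaging blocks of $b$ samples divides covariances by $b$ and multiplies the KL divergence by at most $b$. This suggests comparing with $\bS^{\otimes b}$. However, its density can be as large as $(\sup u)^b$, which would require far too many auxiliary samples. We use a different coupling of $b$ copies of $\bS$, in which at most one is drawn from the excess of $u$ over $2$.

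\begin{lemma}\label{lem:block}
Let $\bS=u\QQ$ have finite second moment, $u\le L$, and $\KL(\bS\|\QQ)\le1/(4b)$. Let $\QQ^{(b)}$ be the law of the average of $b$ independent draws from $\QQ$. There is a law $\bS'=u'\QQ^{(b)}$ with
\[
\mu_{\bS'}=\mu_\bS,\qquad\Sigma_{\bS'}\preceq2\Sigma_\bS/b,\qquad\KL(\bS'\|\QQ^{(b)})\le1,\qquad\int u'^2d\QQ^{(b)}\le CL .
\]
\end{lemma}

\begin{proof}
Put $g=(u-2)_+/2$, $\eta=2\int g\,d\QQ$ and $u_0=\min(u,2)/(1-\eta)$. The inequalities $(x-2)_+\le2\varphi(x)$ and $(\min(x,2)-1)^2\le4\varphi(x)$ give
\[
b\eta\le\tfrac12,\qquad u_0\le4,\qquad1\le\int u_0^2d\QQ\le1+4/b .
\]
Define a density with respect to $\QQ^{\otimes b}$ by
\[
U(z_1,\dots,z_b)=\Big(1-b\eta+(1-\eta)\sum_ig(z_i)\Big)\prod_iu_0(z_i).
\]
Because $(1-\eta)u_0g=(u-2)_+$, it integrates to one and each marginal is $\bS$. Moreover,
\[
U\le\prod_iu_0(z_i)(1+g(z_i))=(1-\eta)^{-b}\prod_iu(z_i)\le2\prod_iu(z_i).
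\]
Under $U$, the block average therefore has mean $\mu_\bS$ and covariance at most $2\Sigma_\bS/b$. The KL divergence of $U\QQ^{\otimes b}$ from $\QQ^{\otimes b}$ is at most $\log2+b\,\KL(\bS\|\QQ)<1$.

Since $\int u_0^2g\,d\QQ\le8\eta$ and $\int u_0^2g^2d\QQ\le4\eta L$, expanding the square gives
\[
\int U^2d\QQ^{\otimes b}\le e^4\big(1+16b\eta+4b\eta L+64b^2\eta^2\big)\le CL .
\]
Let $\bS'$ be the law of the block average. The last two bounds pass to $\bS'$ by data processing.
\end{proof}

\subsection{Combining the budgets}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
If $n<100$, Assumption~\ref{ass} bounds $d$ by an absolute constant, and the true sample mean has both properties. Assume $n\ge100$.

We build candidates from the auxiliary sample and the first $\lfloor n/2\rfloor$ true samples. Let $f_0$ be the average of these true samples. Put $\kappa_i=2^{i+2}/n$ for $i=1,\dots,I$, where $I\le2\log_2n$ is the first index with $\kappa_I\ge n$. For each $i$ set
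\[
b=\max\{1,\lfloor1/(4\kappa_i)\rfloor\},\qquad k=\max\{1,\kappa_i\}.
\]
Replace both samples by their averages over disjoint blocks of size $b$. Let $f_i$ be $g_k$ applied to these averages, with $m$ as large as possible. Since $b\le n/32$, we have $n/(6b)\le m\le n/b$, and hence $m\ge2$ and $k\le12m$.

Given $\bS$ and $\kappa$, take the least $i\ge1$ with $\kappa_i\ge\kappa$. Apply Lemma~\ref{lem:sample} to $\bS$ if $b=1$, and to the law $\bS'$ of Lemma~\ref{lem:block} otherwise. Its moment condition holds because $N/(dn)^3\lesssim\lfloor N/b\rfloor/(dm^3)$. The true block averages have covariance $\Sigma/b$, and $k/b\le8\kappa_i$ gives $b^{-1}\sqrt{k/m}\lesssim\sqrt{\kappa_i/n}$. Therefore
\begin{equation}\label{eq:cand}
\|f_i-\mu\|_{L^2}\le(1+Ce^{-\kappa})\|\mu_\bS-\mu\|+C\big[(F+F_\bS)\sqrt{\kappa_i/n}\big]^{1/2}.
\end{equation}

From the unused true samples take disjoint batches of sizes $n_j=\lceil n/(10(j+1)^2)\rceil$, $j=0,\dots,I-1$. Their total size is at most $n/2$. Start from $y=f_I$. For $j=I-1,\dots,0$, replace $y$ by the orthogonal projection of the $j$th batch mean onto the affine span of $y$ and $f_j$. Let $\hat f$ be the final value.

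By Pythagoras' theorem, the conditional mean square error after step $j$ is at most
$\min\{\|y-\mu\|^2,\|f_j-\mu\|^2\}+\|\Sigma\|_{op}/n_j$. Thus, for every $0\le i\le I$,
\[
\E\|\hat f-\mu\|^2\le\E\|f_i-\mu\|^2+10(i+1)^3F/n .
\]
Taking $i=0$ proves the first claim. The second follows from \eqref{eq:cand}, since $(i+1)^3/n\lesssim\sqrt{\kappa_i/n}$ and $\kappa_i\le\max\{8/n,2\kappa\}$.
\end{proof}

\section{Examples}\label{sec:ex}

Let $R_D^*$ be the minimax risk \eqref{eq:obj} over the neighborhood \eqref{eq:ball}.

\begin{corollary}\label{cor:rates}
Under Assumption~\ref{ass}, for $r\ge1/n$ in the ranges below,
\[
R_D^*\asymp\min\Big\{\frac{\sqrt d}n,\ \frac{\epsilon^2}{\delta^2}+\Psi\Big\},
\]
and $\hat f$ attains all of these rates.
\begin{center}
\begin{tabular}{lll}
\toprule
Divergence $D$ & Range & $\Psi$\\
\midrule
Total variation, squared Hellinger, or $\KL(\QQ\|\PP')$ & $r\le1/16$ & $r$\\
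$\KL(\PP'\|\QQ)$ & $r\le(\log N)/20$ & $\sqrt{r/n}+r/\log N$\\
$\log(1+\chi^2(\PP'\|\QQ))$ & $r\le(\log N)/20$ & $\sqrt{r/n}$\\
\bottomrule
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
Assumption~\ref{ass} forces $n\ge13$, so $M\ge N^{1/5}\ge n>e^2$. We apply Theorem~\ref{thm:rate}, noting that $B_L\asymp\epsilon^2/\delta^2+\pi(L)$ when $\pi(L)\le1/2$.

In the first row $h(1/2)\le r$. Hence $V_n\le3r$, and $\pi(M)\le8r$ by \eqref{eq:fs} below. For the lower bound take $P_0=\mathrm{Ber}(r/2)$ and $Q_0=\mathrm{Ber}(0)$, which gives $\pi(N)=r/2$.

In the other rows $\KL(P_0\|Q_0)\le r$. Jensen's inequality gives $h(s)\le sr$, so $V_n\lesssim\sqrt{r/n}$. The pair $P_0=\mathrm{Ber}(1)$, $Q_0=\mathrm{Ber}(e^{-r})$ is allowed in both rows. It has $h(s)=1-e^{-sr}$, so $h(1/2)\ge1/(4n)$ and $V_n\gtrsim\sqrt{r/n}$.

In the second row, $\varphi(x)\ge x(\log M-1)$ for $x>M$ gives
\begin{equation}\label{eq:klcover}
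\pi(M)\le r/(\log M-1),
\end{equation}
which is at most $10r/\log N$. The pair $\mathrm{Ber}(\pi)$, $\mathrm{Ber}(\pi/(eN))$ with $\pi=r/(1+\log N)$ is allowed and has $\pi(N)=\pi$.

In the third row $\pi(M)\le e^r/M\le M^{-3/4}\le1/2$. This is at most $e/n$ if $r\le1$, and at most $n^{-3/4}$ otherwise. In both cases it is $\lesssim\sqrt{r/n}$.
\end{proof}

In the last two rows the samples together can be arbitrarily more useful than either one alone. The true samples alone have minimax risk of order $\sqrt d/n$. For $r\ge\log2$ the auxiliary samples alone have infinite risk, since $\QQ$ may be an equal mixture of $\PP$ and a distant translate. Linear estimators gain nothing for any $r>0$: the mean of $\QQ$ is unrestricted, so the only linear rule with finite risk is the true sample mean.

\begin{corollary}
Under Assumption~\ref{ass}, let $\epsilon/\delta$ be fixed, $\log N=o(n)$ and $n=o(\sqrt d)$. Then $R_D^*$ converges to \eqref{eq:limit} in each of the following cases:
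\begin{enumerate}
\item $D$ is total variation and $r=\pi<1$;
\item $D=\KL(\PP'\|\QQ)$, $\log d=o(\log N)$ and $r/\log N\to\pi<1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Apply \eqref{eq:exact}. In the first case $\pi(M)\le r/(1-1/M)$, and the pair $\mathrm{Ber}(r),\mathrm{Ber}(0)$ has $\pi(N)=r$. In the second case $\log M/\log N\to1$, and we use \eqref{eq:klcover} and the pair that follows it.
\end{proof}

Thus, in the second case with $\epsilon=0$, the minimax risk is $r/(\log N-r)+o(1)$. If instead $r\ge1+\log N$, the same pair with $\pi=1$ shows that the auxiliary sample cannot improve on the rate $\sqrt d/n$.

\section{Conclusion}

For the Frobenius-normalized risk and $(dn)^5\le N\le e^n$, the value of an auxiliary sample is governed by the true mass it leaves uncovered and by a dimension-free cost of reweighting it. One estimator attains our upper bounds for all divergences and radii at once.

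We have not optimized the constants or tested the estimator numerically. It remains open to close the factor $(dn)^4$ between $M$ and $N$, and to treat sample sizes outside Assumption~\ref{ass}. We have also not treated the operator norm normalization of \cite{han}.

\appendices

\section{Proof of Theorem~\ref{thm:exact}}

\emph{Upper bound.} If $1-\pi(M)<1/(dn)$, then $1+B_M\ge dn$, and the bound follows from $R(\hat f)\lesssim\sqrt d/n$. Otherwise the law $\bS$ of Lemma~\ref{lem:cover} with $L=M$ satisfies $\bS\le N(dn)^{-3}\QQ$. Theorem~\ref{thm:oracle} with $\kappa=\log N$ gives
\[
\sqrt{R(\hat f)}\le(1+C/N)\sqrt{B_M}+C\sqrt{1+B_M}\,\Big(\frac{\log N}n\Big)^{1/4}.
\]
Squaring proves the claim.

\emph{Lower bound.} Let $B>0$. By continuity, choose $\epsilon'\le\epsilon$ and $\pi\le\pi(N)$, with $\pi<1$, such that $B=(\epsilon'/\delta+\sqrt\pi)^2/(1-\pi)$. Suppose first that $\pi>0$. Mark each input with $w>N$ independently with probability $\pi/\pi(N)$. A mark then has probability $\pi$ under $P_0$, and at most $\pi/N$ under $Q_0$. Put
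\[
a_0=\frac{\epsilon'}{\sqrt{1-\pi}},\qquad a_1=a_0+\frac\delta{\sqrt{\pi(1-\pi)}},\qquad y=\sqrt{\frac{(n+1)B}{\sqrt d}},\qquad\tau=\frac{y\delta}{\sqrt{Bd}} .
\]
For $\theta\in\{\pm d^{-1/2}\}^d$, let the kernel output $\mathcal N(a_1\theta,\tau a_1I)$ on marked inputs and $\mathcal N(0,\tau a_0I)$ on the others. Let
\[
\PP_\theta=(1-\pi)\mathcal N(a_0\theta,\tau a_0I)+\pi\mathcal N(a_1\theta,\tau a_1I).
\]
Translating the first component shows that $\PP_\theta$ is within $\mathcal W_2$ distance $\epsilon'$ of the image of $P_0$. Since $(1-\pi)a_0+\pi a_1=\delta\sqrt B$,
\[
\mu=\delta\sqrt B\,\theta,\qquad\Sigma=\delta^2\theta\theta^T+\frac{y\delta^2}{\sqrt d}I,\qquad\delta^2\le F\le(1+y)\delta^2 .
\]

Draw $\theta$ uniformly, and reveal the mixture component of every observation. Unmarked auxiliary samples carry no information about $\theta$. Given the components, the coordinates decouple. The sign $\xi$ of each coordinate is observed through a sufficient statistic $\sqrt G\,\xi+\mathcal N(0,1)$, where the total signal-to-noise ratio $G$ satisfies
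\[
\E G\le\frac{n\delta\sqrt B+\pi a_1}{\tau d}\le\frac{(n+1)\delta\sqrt B}{\tau d}=y .
\]
Given $G$, the Bayes squared error for $\xi$ is $1-\E\tanh(G+\sqrt G\,\zeta)$ with $\zeta\sim\mathcal N(0,1)$. This is at least $1-G$, because $\tanh$ is odd and $1$-Lipschitz. The Bayes risk for $\mu$ is therefore at least $\delta^2B(1-y)$, and
\[
R^*\ge B\,\frac{1-y}{1+y}\ge B(1-2y).
\]

If $\pi=0$, omit the marked component and add independent $\mathcal N(0,\delta^2e_1e_1^T)$ noise to every observation. The bounds on $F$ still hold, and the added noise cannot lower the Bayes risk. \hfill$\square$

\section{Proof of Theorem~\ref{thm:rate}}

For $0<s\le1/2$ let $\phi_s(x)=s+(1-s)x-x^{1-s}\ge0$. Then $h(s)=\int q\,\phi_s(p/q)$, where the integrand is $(1-s)p$ on $\{q=0\}$. The functions $\phi_s$ and $\varphi$ vanish at $1$ together with their first derivatives, and
\begin{equation}\label{eq:second}
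\phi_s''(x)=s(1-s)x^{-s}\varphi''(x).
\end{equation}
Also $\phi_s(x)/x\ge1/2-1/e\ge1/8$ for $x>e^{1/s}$. Consequently,
\begin{equation}\label{eq:fs}
\varphi\le\frac{2e}s\,\phi_s\ \text{ on }[0,e^{1/s}],\qquad\pi(e^{1/s})\le8h(s).
\end{equation}

\emph{Upper bound.} Theorem~\ref{thm:oracle} gives $R(\hat f)\lesssim\sqrt d/n$. Fix $s$. It remains to show that $R(\hat f)\lesssim B_M+h(s)+1/(sn)$.

If $\pi(M)+8h(s)>1/2$, then $B_M+h(s)\ge1/16$, and the bound $R(\hat f)\lesssim1+B_M$ from Theorem~\ref{thm:exact} suffices. Otherwise apply Lemma~\ref{lem:cover} with $L=\min\{M,e^{1/s}\}$, for which $\pi=\pi(L)\le\pi(M)+8h(s)\le1/2$. Since $P_0(w\le L)\le Q_0(w\le L)$, data processing and \eqref{eq:fs} give
\[
\kappa:=\KL(\bS\|\QQ)\le\frac1{1-\pi}\int_{w\le L}\varphi(w)\,dQ_0+\log\frac1{1-\pi}\le\frac{4e}sh(s)+2\pi .
\]
Also $\bS\le2M\QQ\le N(dn)^{-3}\QQ$, so $\kappa\le n$. By Theorem~\ref{thm:oracle} and Lemma~\ref{lem:cover},
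\[
\frac{\E\|\hat f-\mu\|^2}F\lesssim B_L+\frac1n+\sqrt{\frac{h(s)}{sn}}+\sqrt{\frac\pi n}\lesssim B_M+h(s)+\frac1{sn}.
\]

\emph{Lower bound.} Taking $B=\min\{B_N,\sqrt d/(16(n+1))\}$ in Theorem~\ref{thm:exact} gives $R^*\gtrsim\min\{\sqrt d/n,B_N\}$. It remains to prove $R^*\gtrsim\min\{\sqrt d/n,V_n\}$ when $h(1/2)\ge1/(4n)$.

Let $K$ be the largest integer in $[1,\sqrt d]$ with $h(1/(2K))\ge K/(4n)$. Either $K=\lfloor\sqrt d\rfloor$, or the choice $s=1/(2K+2)$ shows that $V_n\lesssim K/n$. So it suffices to prove $R^*\gtrsim K/n$. We construct many kernels that send $Q_0$ to the same law and send $P_0$ to laws with different means.

For an input $\omega$ put
\[
k=\max\{1,\min\{K,\lfloor\log_2w\rfloor\}\},\qquad\beta=\frac{p-q}{p+(2^k-1)q},
\]
with $k=1$ at $w=0$ and $k=K$ at $w=\infty$. Note that $(2^k-1)q\le\max(p,q)$. Fix $0<a\le1/4$ and $\theta\in\{\pm1\}^{K^2}$.

A \emph{record} is a triple $(\omega,J,\xi)$. Here $J$ is a list of $k(\omega)$ independent uniform indices in $\{1,\dots,K^2\}$, and $\xi$ is a list of $k(\omega)$ signs. The kernel $\mathsf T_\theta$ does one of three things.
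\begin{itemize}
\item With probability $a$ it keeps its input $\omega$, draws $J$, and sets $\xi=\theta_J$.
\item With probability $a\int(2^k-1)q\le2a$ it draws a fresh $\omega$ with density proportional to $(2^k-1)q$, draws $J$, and takes $\xi$ uniform among the lists other than $\theta_J$.
\item Otherwise it produces no record.
\end{itemize}
Its output is $\beta(\omega)\sum_{l\le k}\xi_le_{J_l}$, or $0$ if there is no record.

Under $Q_0$, every sign list receives density $aq$. Hence $\QQ=\mathsf T_\theta Q_0$ does not depend on $\theta$, and the auxiliary sample is uninformative. Under $P_0$, the list $\theta_J$ receives density $ap$ and every other list receives $aq$. Given $(\omega,J)$, the signs thus have law $\beta\delta_{\theta_J}+(1-\beta)\mathrm{Unif}$. Define
\[
S=a\int\frac{k(p-q)^2}{p+(2^k-1)q}=\E[k\beta^2],
\]
where the expectation is under input $P_0$, with $\beta=0$ if there is no record. For $X\sim\PP_\theta=\mathsf T_\theta P_0$ we obtain, on the first $K^2$ coordinates,
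\[
\mu=\frac S{K^2}\theta,\qquad\E XX^T=\frac S{K^2}I+\frac{\E[k(k-1)\beta^3]}{K^4}\theta\theta^T .
\]
Since $k\le K$ and $|\beta|\le1$, this gives $F\le2S/K$.

We claim that $S\gtrsim aKh(s)$ for $s=1/(2K)$. For $w<4$, the integrand defining $S$ is at least $q(w-1)^2/5$, while \eqref{eq:second} gives $\phi_s(w)\le2s(w-1)^2$. For $w\ge4$, that integrand is at least $c\,p\min\{K,\log w\}$, while $q\phi_s(w)\le p\min\{1,s\log w\}$. This proves the claim. By the definition of $K$, we can therefore choose $a\le1/4$ so that $S=c_2K^2/n$, for an absolute constant $0<c_2\le1/16$.

Suppose $\theta$ and $\theta'$ differ in one coordinate. Given $\omega$, this coordinate appears in $J$ with probability at most $k/K^2$. The two laws $\Pi,\Pi'$ of the record thus satisfy
\[
\int\big(\sqrt{d\Pi}-\sqrt{d\Pi'}\big)^2\le\frac{2a}{K^2}\int k(\sqrt p-\sqrt q)^2\le\frac{4S}{K^2}\le\frac1{4n}.
\]
Their $n$-fold products are then at total variation distance at most $1/2$. We finish with Assouad's argument. Under the uniform prior on $\theta$, each of the $K^2$ coordinates of $\mu$ has Bayes squared error at least $\frac12(S/K^2)^2$.

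The finitely many laws $\PP_\theta$ are nondegenerate, because each has an atom at $0$ and a nonzero mean. Scaling all outputs by a large constant therefore ensures $F\ge\delta^2$ without changing the normalized risk. We conclude that
\[
R^*\ge\frac{S^2/(2K^2)}{2S/K}=\frac{c_2K}{4n}.
\]
\hfill$\square$

\end{document}
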